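\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Necessary and Sufficient Bandwidth Conditions for Estimating\\ the Error Density in a Semiparametric Transformation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model $\Lambda_{\theta_o}(Y)=m(X)+\varepsilon$, with $X\in\mathbb{R}^d$, the density of $\varepsilon$ can be estimated by smoothing, with bandwidth $b$, the residuals of a kernel regression with bandwidth $h$. For $d=1$, Samb, Heuchenne and Van Keilegom (2011) showed that this estimator is asymptotically equivalent to the one based on the true errors when $(nb^5)^{-1}=O(1)$ and $nb^3h^2/\log^2h\to\infty$. We obtain the joint limit law of the two estimators, and from it the exact range of bandwidths. When the regression bias is negligible and an explicit constant is nonzero, equivalence holds if and only if $nh^db^2\to\infty$ and $nh^{2d}/b\to\infty$. The second condition alone characterizes the usual normal limit, and the two estimators become asymptotically independent when $nh^db^2\to0$. Any root-$n$ consistent estimator of $\theta_o$ may be used if $nb^2\to\infty$. This threshold is also sharp, and it can be lowered to $nb\to\infty$ by rounding the estimator of $\theta_o$.
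\end{abstract}

\section{Introduction}

Suppose that the i.i.d.\ observations $(X_1,Y_1),\ldots,(X_n,Y_n)$, with values in $\mathbb{R}^d\times\mathbb{R}$, follow the model
\begin{equation}\label{model}
\Lambda_{\theta_o}(Y)=m(X)+\varepsilon .
\end{equation}
Here $\{\Lambda_\theta\}$ is a known family of increasing transformations, $\theta_o\in\mathbb{R}^p$ and the function $m$ are unknown, and the centered error $\varepsilon$ is independent of $X$. The object of interest is the density $f$ of $\varepsilon$ at a point $t$. Its natural estimator $\wh f(t)$ is a kernel estimator with bandwidth $b$, applied to the residuals of a Nadaraya--Watson fit with bandwidth $h$. The benchmark is the kernel estimator $\wt f(t)$ computed from the true errors.

Samb, Heuchenne and Van Keilegom (2011), cited below as SHV, studied $\wh f$ for $d=1$, with $\theta_o$ estimated by the profile likelihood method of Linton, Sperlich and Van Keilegom (2008). Their Theorem 3.1 states that
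\begin{equation}\label{equiv}
\wh f(t)-\wt f(t)=o_\Pb\big((nb)^{-1/2}\big),
\end{equation}
and their Theorem 3.2 deduces asymptotic normality. They use twice differentiable kernels, and bandwidths with
\begin{equation}\label{old}
(nb^5)^{-1}=O(1),\qquad nb^3h^2(\log h^{-1})^{-2}\to\infty .
\end{equation}
A journal version is Colling, Heuchenne, Samb and Van Keilegom (2015). The error distribution function in the same model is treated by Heuchenne, Samb and Van Keilegom (2015).

More is known when the response is not transformed. Cheng (2005) proved asymptotic normality after splitting the sample. Efromovich (2005), Plancade (2009) and Gy\"orfi and Walk (2013) gave risk bounds for several residual-based estimators. The closest work is Samb (2011), who proved asymptotic normality for leave-one-out residuals under conditions that include $nh^db^3\to\infty$, $n^{d+8}b^{7(d+4)}\to\infty$ and $nh^{2d}/\log n\to\infty$. Both that paper and SHV expand the kernel around the true errors, which requires the residuals to be close to the errors on the scale $b$. To our knowledge, only sufficient conditions for (\ref{equiv}) are available, even without a transformation.

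In this paper we determine when (\ref{equiv}) holds and what happens when it fails. There are two separate obstructions. First, a residual differs from its error by an amount of order $(nh^d)^{-1/2}$. Unless $b$ is of larger order, $\wh f(t)$ and $\wt f(t)$ use different observations. Their correlation then drops below one, but the limit law of $\wh f(t)$ does not change. Second, the fit creates a bias of order $(nh^d)^{-1}$, analogous to the one found by Mammen (1996) for residuals of linear models with many parameters. Our proofs do not differentiate the kernel. They rest on a moment inequality for the residual empirical process which is valid down to the scale $1/n$, and which does not require $m$ to be estimated at the rate $o(n^{-1/4})$.

Section 2 defines the estimators and lists the assumptions. The results are stated in Section 3 and illustrated in Section 4. Section 5 concludes, and Section 6 contains the proofs.

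\section{Definitions and assumptions}

\subsection{Construction of the estimators}

Let $L$ and $K$ be kernels on $\mathbb{R}^d$ and $\mathbb{R}$, and put $L_h=h^{-d}L(\cdot/h)$. The residuals at the parameter value $\theta$ are
$$
\wh\varepsilon_i(\theta)=\Lambda_\theta(Y_i)-\sum_{j=1}^nW_{ij}\Lambda_\theta(Y_j),\qquad
W_{ij}=\frac{L_h(X_j-X_i)}{\sum_{l=1}^nL_h(X_l-X_i)} .
$$
Fix a Borel subset $\cX_0$ of the support $\cX$ of $X$, and let $\cI=\{i:X_i\in\cX_0\}$ and $N=|\cI|$. Define
$$
\wh f_\theta(t)=\frac1{Nb}\sum_{i\in\cI}K\Big(\frac{\wh\varepsilon_i(\theta)-t}{b}\Big),\qquad
\wt f(t)=\frac1{Nb}\sum_{i\in\cI}K\Big(\frac{\varepsilon_i-t}{b}\Big),
$$
and $\wh f=\wh f_{\wh\theta}$, where $\wh\theta$ estimates $\theta_o$. The choice $\cX_0=\cX$ is allowed and gives the formula of SHV. Their bounds on the regression estimator hold on an interior set, and we have made the corresponding trimming explicit.

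\subsection{Notations}

The point $t$ is fixed. A dot denotes the gradient in $\theta$, and $|\cX_0|$ is the Lebesgue measure of $\cX_0$. We write $k=nh^d$, $p_0=\Pb(X\in\cX_0)$, $\sigma^2=\E\varepsilon^2$, $p_h(x)=\E L_h(X-x)$ and
$$
f_b(t)=\int K(v)f(t+bv)\,dv,\qquad \tau^2=f(t)\|K\|_2^2 .
$$
The bias of the regression step is measured by
$$
\beta_n^2=\int_{\cX_0}\big(\E[L_h(X-x)\{m(X)-m(x)\}]\big)^2f_X(x)\,dx ,
$$
where $f_X$ is the density of $X$. The limit law involves the constant
$$
B(t)=\frac{|\cX_0|}{p_0}\Big[L(0)\{f(t)+tf'(t)\}+\frac{\sigma^2}{2}\|L\|_2^2f''(t)\Big]
$$
and the function $\Gamma(y)=\|K\|_2^{-2}\int K(v)K(v+y)\,dv$. With $G$ standard normal and independent of $X$, let
$$
\rho(\lambda)=\E\Big[\Gamma\Big(\frac{\sigma\|L\|_2\,G}{\sqrt{\lambda f_X(X)}}\Big)\,\Big|\,X\in\cX_0\Big]\quad(0<\lambda<\infty),\qquad \rho(0)=0,\quad\rho(\infty)=1 .
$$
Under (A1) below, $\Gamma$ is even, continuous and compactly supported, and $\Gamma(y)<\Gamma(0)=1$ for $y\ne0$. Hence $\rho(\lambda)<1$ for every finite $\lambda$.

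\subsection{Technical assumptions}

Let $\kappa\ge4$ be fixed.

\medskip\noindent{\bf(A1)} $L$ is bounded and vanishes outside $[-1,1]^d$. $K$ is left-continuous, has bounded variation and vanishes outside $[-1,1]$. Both integrate to one.

\medskip\noindent{\bf(A2)} $\cX$ is compact, $f_X$ is bounded and $m$ is continuous on $\cX$. Moreover $p_0>0$ and $\liminf_n\inf_{\cX_0}p_h>0$.

\medskip\noindent{\bf(A3)} $\E|\varepsilon|^\kappa<\infty$, and $f$ is positive and twice continuously differentiable near $t$.

\medskip\noindent{\bf(A4)} $Y$ takes values in an open interval $\mathcal D$. For a closed ball $\mathcal N$ centered at $\theta_o$, the map $(\theta,y)\mapsto\Lambda_\theta(y)$ is $C^2$ on $\mathcal N\times\mathcal D$, with positive derivative in $y$. The envelope $H(y)=\sup_{\theta\in\mathcal N}\|\dot\Lambda_\theta(y)\|$ satisfies $\sup_x\E[H(Y)^\kappa|X=x]<\infty$.

\medskip\noindent{\bf(A5)} $h\to0$, $b\to0$, $nb\to\infty$, $k/n^{1/\kappa}\to\infty$ and $(nb+k)\beta_n^2\to0$.

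\medskip\noindent{\bf(A6)} $\wh\theta-\theta_n=o_\Pb(\min\{b,(nb)^{-1/2}\})$, where $\theta_n$ is independent of the sample and $\|\theta_n-\theta_o\|\le r_n$ for constants $r_n$ with $(nb+k)r_n^2\to0$.

\medskip
The last part of (A5) is an undersmoothing condition. It is weaker than the one in SHV, who use a bias of order $h^{q_1}$ on $\cX_0$ with $nh^{2q_1}\to0$. On the other hand, SHV do not ask that $f(t)>0$, which we need for a nondegenerate limit, and they bound the fourth moment of $\dot\Lambda_\theta(Y)$ only at $\theta_o$. In (A6) one usually takes $\theta_n=\theta_o$. Theorem \ref{T3} shows how this assumption is met.

\section{Asymptotic results}

We begin with the joint behavior of the feasible and the unfeasible estimator.

\begin{thm}\label{T1}
Assume {\rm(A1)--(A6)} and $nh^db^2\to\lambda\in[0,\infty]$. Then
$$
\wh f(t)=f_b(t)+\frac{B(t)+o_\Pb(1)}{nh^d}+\frac{\wh Z_n}{\sqrt{Nb}},\qquad
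\wt f(t)=f_b(t)+\frac{\wt Z_n}{\sqrt{Nb}},
$$
where
$$
\begin{pmatrix}\wh Z_n\\ \wt Z_n\end{pmatrix}\stackrel{d}{\to}
{\rm N}\left(0,\ \tau^2\begin{pmatrix}1&\rho(\lambda)\\ \rho(\lambda)&1\end{pmatrix}\right).
$$
\end{thm}

This yields the exact range of validity of (\ref{equiv}) and of the limit
\begin{equation}\label{normal}
\sqrt{Nb}\,\{\wh f(t)-f_b(t)\}\stackrel{d}{\to}{\rm N}(0,\tau^2).
\end{equation}

\begin{thm}\label{T2}
Assume {\rm(A1)--(A6)} and $B(t)\neq0$.
\begin{itemize}
\item[\rm(i)] The equivalence {\rm(\ref{equiv})} holds if and only if $nh^db^2\to\infty$ and $nh^{2d}/b\to\infty$.
\item[\rm(ii)] The limit {\rm(\ref{normal})} holds if and only if $nh^{2d}/b\to\infty$.
\end{itemize}
In both cases the conditions remain sufficient when $B(t)=0$.
\end{thm}

The conditions in (i) imply $k/n^{2/5}\to\infty$, so the lower bound on $k$ in (A5) excludes none of these bandwidths. If $K$ has order $q$, $f$ is $C^q$ near $t$ and $nb^{2q+1}=O(1)$, Taylor's formula allows $f_b(t)$ to be replaced in (\ref{normal}) by $f(t)+b^qf^{(q)}(t)\int v^qK(v)dv/q!$, the centering used by SHV.

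The last result concerns the transformation parameter. Put
$$
w(x)=\dot\Lambda_{\theta_o}\big(\Lambda_{\theta_o}^{-1}(m(x)+t)\big)-\E[\dot\Lambda_{\theta_o}(Y)|X=x].
$$

\begin{thm}\label{T3}
Assume {\rm(A1)--(A5)}, and let $\bar\theta$ be an estimator with $\bar\theta-\theta_o=O_\Pb(n^{-1/2})$.
\begin{itemize}
\item[\rm(i)] If $nb^2\to\infty$, then $\wh\theta=\bar\theta$ satisfies {\rm(A6)}.
\item[\rm(ii)] Let $g_n=n^{-1/2}(b+h^d)^{-1/4}$, and let $U$ be uniform on $[0,1]^p$ and independent of the sample. The coordinatewise rounding $\wh\theta=g_n(\lfloor\bar\theta/g_n+U\rfloor-U)$ satisfies {\rm(A6)} without any further condition on $b$.
\item[\rm(iii)] If $\liminf nb^2<\infty$ and $\Pb(w(X)\ne0,\,X\in\cX_0)>0$, there is a root-$n$ consistent estimator $\wh\theta$ for which {\rm(\ref{normal})} fails.
\end{itemize}
\end{thm}

The profile likelihood estimator is root-$n$ consistent under the conditions of Theorem 4.1 in Linton, Sperlich and Van Keilegom (2008). If $h$ lies outside the range allowed there, $\bar\theta$ should be computed with its own bandwidths.

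\section{Examples}

Let $d=1$, $h=n^{-x}$ and $b=n^{-y}$. Subject to (A5) and $B(t)\ne0$, the ranges are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Condition (\ref{old}) of SHV & $y\le1/5$ and $2x+3y<1$\\
Equivalence (\ref{equiv}), under (A6) & $x+2y<1$ and $2x-y<1$\\
Normality (\ref{normal}), any root-$n$ estimator & $y<1/2$ and $2x-y<1$\\
Normality (\ref{normal}), rounded estimator & $y<1$ and $2x-y<1$\\
\hline
\end{tabular}
\end{center}
For $b=n^{-1/5}$, the restriction $x<1/5$ thus becomes $x<3/5$. For $h=n^{-1/5}$, the restriction $y<1/5$ becomes $y<2/5$, and for $2/5<y<1/2$ the two estimators have the same limit law but are asymptotically independent.

For normal errors, $f(t)+tf'(t)=-\sigma^2f''(t)$. If $0\le L\le L(0)$, it follows that $B(t)\ne0$ except at $t=\pm\sigma$. For the Manly transformation $\Lambda_\theta(y)=(e^{\theta y}-1)/\theta$ with $\theta_o=0$, we have $w(x)=tm(x)+(t^2-\sigma^2)/2$. The condition on $w$ then holds for every $t$, unless $m(X)$ is constant given $X\in\cX_0$.

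Finally, if $K$ is the uniform kernel and $X$ is uniform on a unit cube, then
$$
\rho(\lambda)=2\Phi(z)-1-\sqrt{\frac2\pi}\,\frac{1-e^{-z^2/2}}{z},\qquad z=\frac{2\sqrt\lambda}{\sigma\|L\|_2},
$$
where $\Phi$ is the standard normal distribution function.

\section{Conclusions}

Three thresholds govern the residual-based density estimator. The fitting bias is negligible when $b\ll nh^{2d}$. The random part of the estimator agrees with that of the unfeasible one when $b\gg(nh^d)^{-1/2}$. Root-$n$ consistency of $\wh\theta$ is enough when $b\gg n^{-1/2}$. In general none of them can be relaxed.

Two questions are left open. We have not found the exact range at the points where $B(t)=0$. Nor does Theorem \ref{T3} decide whether the profile likelihood estimator itself needs rounding when $nb^2=O(1)$.

\section{Proofs}

We first set up a conditioning argument, then prove the theorems, and finish with the three lemmas on which they rely. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$.

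Write $j\sim i$ if $j\ne i$ and $\|X_j-X_i\|_\infty\le h$, and let $\wh p_i=n^{-1}\sum_jL_h(X_j-X_i)$. Since $k/\log n\to\infty$, Bernstein's inequality shows that the following \emph{design event} has probability tending to one: $N\ge n/C$, $\min_{i\in\cI}\wh p_i\ge1/C$, and each cube of side $4h$ contains at most $Ck$ design points. We always work on this event. There $|W_{ij}|\le C/k$ for $i\in\cI$, and the row and column sums of $(|W_{ij}|)_{i\in\cI,\,j\le n}$ are bounded by a constant $C_0$. We have
\begin{equation}\label{res}
\wh\varepsilon_i(\theta_o)=(1-W_{ii})\varepsilon_i-D_i,\qquad
D_i=\sum_{j\ne i}W_{ij}\{m(X_j)-m(X_i)+\varepsilon_j\}.
\end{equation}

Fix $J=[t-a,t+a]$, with $a>0$ so small that $f$ is positive and $C^2$ on a neighborhood of $J$, and that $\pi_0=\Pb(\varepsilon\in J)<1/(16C_0)$. The compact set $m(\cX)+J$ is interior to the support of $\Lambda_{\theta_o}(Y)$, so it lies in $\Lambda_{\theta_o}(\mathcal D)$. Put
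$$
S=\{j\le n:\varepsilon_j\in J\},\qquad S_0=S\cap\cI,\qquad
\cG=\sigma\big(X_1,\ldots,X_n,\,S,\,(\varepsilon_j)_{j\notin S}\big).
$$
Given $\cG$, the errors $\varepsilon_j$, $j\in S$, are independent with density $f\one_J/\pi_0$. We write $\E_\cG$ for expectation given $\cG$, and $\E_i$ for integration of $\varepsilon_i$ alone against this density. Averages are denoted by
$$
\langle u_i\rangle=\frac1{N\pi_0}\sum_{i\in S_0}u_i .
$$
Let $\Omega_n\in\cG$ be the part of the design event on which, for \emph{every} value of $(\varepsilon_j)_{j\in S}$ in $J^S$,
\begin{equation}\label{good}
\max_{i\in\cI}|D_i|\le a/4,\qquad \max_{i\in\cI}\sum_{j\ne i}|W_{ij}|H(Y_j)\le C .
\end{equation}
Lemma \ref{L1} shows that $\Pb(\Omega_n)\to1$. Statements conditional on $\cG$ are made on $\Omega_n$.

Let $\Theta_n$ be any ball centered at $\theta_o$ whose radius tends to zero. For $i\in S_0$ and $\theta\in\Theta_n$, regard $R_i(\theta)=\wh\varepsilon_i(\theta)$ as a function on $J^S$. It is a sum of functions of one variable each. By (A4), (\ref{res}) and (\ref{good}), uniformly,
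\begin{gather}
|R_i-\varepsilon_i|\le \frac a2,\qquad \frac{\partial R_i}{\partial\varepsilon_i}=1+o(1),\qquad
\Big|\frac{\partial R_i}{\partial\varepsilon_j}\Big|\le\frac Ck\one\{j\sim i\}\quad(j\ne i),\label{P1}\\
|R_i(\theta)-R_i(\theta')|\le C\|\theta-\theta'\| ,\label{P2}
\end{gather}
and $\partial R_i/\partial\varepsilon_i$ is a Lipschitz function of $(\theta,\varepsilon_i)$. To treat $\wt f$ at the same time, we add a symbol $*$ to $\Theta_n$ and put $R_i(*)=\varepsilon_i$. This also satisfies (\ref{P1}).

Under $\E_i$, the variable $R_i(\theta)$ has a bounded density $q_{i,\theta}/\pi_0$. For $|s-t|\le a/2$, the equation $R_i(\theta)=s$ has a unique solution $\varepsilon_i\in J$, and $q_{i,\theta}(s)$ is the value of $f(\varepsilon_i)/(\partial R_i/\partial\varepsilon_i)$ at this solution. Hence $q_{i,\theta}(s)$ is uniformly Lipschitz in $(\theta,s)$ on this range.

If $i\in\cI\setminus S$, then $|\wh\varepsilon_i(\theta)-t|\ge a/2$. Indeed, $\wh\varepsilon_i(\theta)$ increases with $\varepsilon_i$, and it is within $a/2$ of $\varepsilon_i$ when $\varepsilon_i=t\pm a$. Such indices do not contribute to the estimators, and therefore
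\begin{equation}\label{dec}
\wh f_\theta(t)=Q(\theta)+\frac{Z(\theta)}{\sqrt{Nb}},
\end{equation}
where
$$
Q(\theta)=\Big\langle\int K(v)q_{i,\theta}(t+bv)\,dv\Big\rangle,\qquad
Z(\theta)=\frac1{\sqrt{Nb}}\sum_{i\in S_0}(1-\E_i)K\Big(\frac{R_i(\theta)-t}b\Big).
$$
The same decomposition holds for $\wt f(t)$, with $\theta=*$. On $\Theta_n$ we have
\begin{equation}\label{Qlip}
|Q(\theta)-Q(\theta')|\le C\|\theta-\theta'\| .
\end{equation}
For $\cA\subset S_0$ let $T_\cA(\theta,s)=\sum_{i\in\cA}(1-\E_i)\one\{R_i(\theta)\le s\}$. Since $K(y)=-\int\one\{y\le v\}\,dK(v)$,
\begin{equation}\label{parts}
\sum_{i\in\cA}(1-\E_i)K\Big(\frac{R_i(\theta)-t}b\Big)=-\int T_\cA(\theta,t+bv)\,dK(v),\qquad\int dK=0 .
\end{equation}

\bigskip\noindent{\bf Proof of Theorem \ref{T1}.}
Consider $Q$ first. By (\ref{res}),
$$
q_{i,\theta_o}(s)=\frac1{1-W_{ii}}f\Big(\frac{s+D_i}{1-W_{ii}}\Big).
$$
Since $\max_i|D_i|=o_\Pb(1)$ by Lemma \ref{L1}(i), Taylor's formula gives, uniformly in $i\in S_0$ and $|s-t|\le b$,
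$$
q_{i,\theta_o}(s)=f(s)+f'(s)D_i+W_{ii}\{f(t)+tf'(t)\}+\tfrac12f''(t)D_i^2+o_\Pb(1)(k^{-1}+D_i^2).
$$
Lemma \ref{L1}(ii), together with (\ref{Qlip}), (A5) and (A6), now yields
$$
Q(\wh\theta)=f_b(t)+\frac{B(t)+o_\Pb(1)}k+o_\Pb\big((nb)^{-1/2}\big),\qquad Q(*)=f_b(t)+O_\Pb(n^{-1/2}).
$$

By (A6) and $nb\to\infty$, there are constants $\eta_n$ with $1/n\le\eta_n=o(b)$ and $\Pb(\|\wh\theta-\theta_n\|>\eta_n)\to0$. Conditionally on $\theta_n$, Lemma \ref{L2}(ii) and (\ref{parts}) give
$$
\E_\cG\sup_{\|\theta-\theta_n\|\le\eta_n}|Z(\theta)-Z(\theta_n)|\le C\sqrt{\eta_n/b}\to0 .
$$
Thus $Z(\wh\theta)=Z(\theta_n)+o_\Pb(1)$, and it remains to find the limit law of $(Z(\theta_n),Z(*))$. As $\theta_n$ is independent of the sample, it suffices to do so for every nonrandom sequence with $\|\theta_n-\theta_o\|\le r_n$.

Apply Lemma \ref{L3}. Both conditional variances tend to $\tau^2$ in probability. For the pair $(*,\theta_n)$, the quantity $\delta_i$ of that lemma is
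$$
\delta_i=-D_i+O(k^{-1}+r_n)=-D_i+o(k^{-1/2}),
$$
by (\ref{res}) and (\ref{P2}). Lemma \ref{L1}(iii) shows that $\langle\Gamma(\delta_i/b)\rangle\to\rho(\lambda)$ in probability. This average is bounded, so its conditional expectation has the same limit. The conditional covariance therefore tends to $\tau^2\rho(\lambda)$, and the Cram\'er--Wold device finishes the proof.\hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{T2}.}
Every subsequence has a further subsequence along which $kb^2\to\lambda$ and $\sqrt{nb}/k=\{b/(nh^{2d})\}^{1/2}\to\gamma$, with $\lambda,\gamma\in[0,\infty]$. If $\gamma<\infty$, Theorem \ref{T1} gives
\begin{align*}
\sqrt{Nb}\,\{\wh f(t)-f_b(t)\}&\stackrel d\to{\rm N}\big(\gamma\sqrt{p_0}B(t),\,\tau^2\big),\\
\sqrt{Nb}\,\{\wh f(t)-\wt f(t)\}&\stackrel d\to{\rm N}\big(\gamma\sqrt{p_0}B(t),\,2\tau^2\{1-\rho(\lambda)\}\big).
\end{align*}
If $\gamma=\infty$ and $B(t)\ne0$, both left-hand sides diverge in probability. Since $\rho(\lambda)=1$ only for $\lambda=\infty$, all the assertions follow.\hfill$\Box$

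\bigskip\noindent{\bf Proof of Theorem \ref{T3}.}
For (i), take $\theta_n=\theta_o$. Part (ii) is a randomized form of Le Cam's discretization device. Take $\theta_n=g_n(\lfloor\theta_o/g_n+U\rfloor-U)$ and $r_n=\sqrt p\,g_n$. Then $(nb+k)r_n^2=p(b+h^d)^{1/2}\to0$, and
$$
\Pb(\wh\theta\ne\theta_n)\le\E\min\{1,\|\bar\theta-\theta_o\|_1/g_n\}\to0 .
$$

For (iii), pass to a subsequence with $nb^2=O(1)$, and choose a coordinate vector $e$ with $\Pb(e^\top w(X)\ne0,\,X\in\cX_0)>0$. Consider a nonrandom sequence $\theta=\theta_o+O(n^{-1/2})$ and put $\theta'=\theta+n^{-1/2}e$. For this pair, with $\theta_u=\theta+un^{-1/2}e$, the $\delta_i$ of Lemma \ref{L3} satisfy
$$
\sqrt n\,\delta_i=\int_0^1e^\top\Big[(1-W_{ii})\dot\Lambda_{\theta_u}\big(\Lambda_{\theta_o}^{-1}(m(X_i)+y_i)\big)-\sum_{j\ne i}W_{ij}\dot\Lambda_{\theta_u}(Y_j)\Big]du ,
$$
where $y_i\in J$ and $|y_i-t|\le|D_i|+o(1)$. These quantities are bounded on $\Omega_n$. Replacing $\theta_u$ by $\theta_o$ changes them by $o_\Pb(1)$ on average over $i$, by dominated convergence and the bound on the column sums. For $X_1\in\cX_0$, Chebyshev's inequality and Lebesgue's differentiation theorem give $\sum_{j\ne1}W_{1j}\dot\Lambda_{\theta_o}(Y_j)\to\E[\dot\Lambda_{\theta_o}(Y_1)|X_1]$ in probability. Hence
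$$
\big\langle|\sqrt n\,\delta_i-e^\top w(X_i)|\big\rangle=o_\Pb(1).
$$
Now $\sqrt n\,b$ is bounded, and $1-\Gamma$ is bounded away from zero outside each neighborhood of the origin. By Lemma \ref{L3}, the conditional variance of $Z(\theta')-Z(\theta)$ therefore exceeds a positive constant with probability tending to one. That lemma, (\ref{dec}) and (\ref{Qlip}) give
\begin{equation}\label{anti}
\limsup_n\Pb\big(\sqrt{Nb}\,|\wh f_{\theta'}(t)-\wh f_\theta(t)|\le x\big)\le Cx\qquad(x>0).
\end{equation}

Let $\theta^1$ be a point of $n^{-1/2}\mathbb Z^p$ nearest to $\bar\theta$, and let $\theta^2=\theta^1+n^{-1/2}e$. Of these two points, call $\theta^+$ the one with the larger value of $\wh f_\theta(t)$, and $\theta^-$ the other. Both are root-$n$ consistent estimators. Put $A^\pm=\sqrt{Nb}\,\{\wh f_{\theta^\pm}(t)-f_b(t)\}$. With probability at least $1/2$, $\theta^1$ belongs to a nonrandom set of boundedly many points at distance $O(n^{-1/2})$ from $\theta_o$. By (\ref{anti}) and a union bound, $A^+-A^-$ does not tend to zero in probability.

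If both $\theta^+$ and $\theta^-$ satisfied (\ref{normal}), the nonnegative variable $\arctan A^+-\arctan A^-$ would have mean tending to zero. By tightness we would get $A^+-A^-=o_\Pb(1)$, a contradiction.\hfill$\Box$

\begin{lem}\label{L1}
Assume {\rm(A1)--(A5)}.
\begin{itemize}
\item[\rm(i)] $\max_{i\in\cI}|D_i|=o_\Pb(1)$ and $\Pb(\Omega_n)\to1$.
\item[\rm(ii)] $\langle1\rangle=1+O_\Pb(n^{-1/2})$ and $\langle D_i\rangle=O_\Pb(n^{-1/2}+\beta_n)+o_\Pb(k^{-1})$. Moreover, in probability,
$$
k\langle W_{ii}\rangle\to L(0)|\cX_0|/p_0,\qquad k\langle D_i^2\rangle\to\sigma^2\|L\|_2^2|\cX_0|/p_0 .
$$
\item[\rm(iii)] If $kb^2\to\lambda$ and $\max_{i\in S_0}|\delta_i+D_i|=o_\Pb(k^{-1/2})$, then $\langle\Gamma(\delta_i/b)\rangle\to\rho(\lambda)$ in probability.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
(i) Let $\xi_j$ be one of $\varepsilon_j$, $\one_J(\varepsilon_j)$ and $H(Y_j)$, and let $w_{ij}$ be $W_{ij}$ or $|W_{ij}|$. We claim that
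\begin{equation}\label{ulln}
\max_{i\in\cI}\Big|\sum_{j\ne i}w_{ij}\{\xi_j-\E(\xi_j|X_j)\}\Big|=o_\Pb(1).
\end{equation}
With probability tending to one, no $|\xi_j|$ exceeds $n^{1/\kappa}$, and truncation at this level changes the conditional means by $o(1)$ uniformly. Given the design, the truncated and centered summands are bounded by $M=Cn^{1/\kappa}/k\to0$, and their total variance is at most $C/k$. By Bennett's inequality, their sum exceeds $x>0$ in absolute value with probability at most
$$
2\exp\Big\{-\frac{x}{2M}\log(1+xn^{1/\kappa})\Big\}=o(1/n).
$$
This proves (\ref{ulln}). As $m$ is uniformly continuous, $\max_i|D_i|=o_\Pb(1)$ follows.

With probability tending to one we thus have, for all $i\in\cI$ and at the observed errors,
$$
|D_i|\le a/8,\qquad\sum_{j\in S\setminus\{i\}}|W_{ij}|\le1/16,\qquad\sum_{j\ne i}|W_{ij}|H(Y_j)\le C .
$$
Moving $(\varepsilon_j)_{j\in S}$ within $J^S$ changes $D_i$ by at most $a/8$ and the last sum by at most a constant. This gives (\ref{good}).

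(ii) Let $\omega_i=\one_J(\varepsilon_i)/\pi_0$, so that $\langle u_i\rangle=N^{-1}\sum_{i\in\cI}\omega_iu_i$. The claim on $\langle1\rangle$ is immediate. Write $D_i=\zeta_i+M_i/\wh p_i$, where
$$
\zeta_i=\sum_{j\ne i}W_{ij}\varepsilon_j,\qquad M_i=\frac1n\sum_jL_h(X_j-X_i)\{m(X_j)-m(X_i)\}.
$$
The continuity of $m$ and (A5) give
\begin{equation}\label{Mi}
\E[M_i^2\one_{\cX_0}(X_i)]\le\beta_n^2+o(1/k)=o(1/k),\qquad \E\{\wh p_i-p_h(X_i)\}^2=O(1/k).
\end{equation}
Given the design, the sums over $\cI$ of $\zeta_i$, of $(\omega_i-1)\zeta_i$ and of $(\omega_i-1)M_i/\wh p_i$ all have second moment $O(n)$. For the first this follows from the bound on the column sums, and for the second from $\sum_{i\in\cI}\sum_jW_{ij}^2=O(n/k)$. By (\ref{Mi}) and the Cauchy--Schwarz inequality,
$$
\frac1n\sum_{i\in\cI}\frac{M_i}{\wh p_i}=\frac1n\sum_{i\in\cI}\frac{M_i}{p_h(X_i)}+o_\Pb(1/k).
$$
Up to the factor $1-1/n$, the leading term is a $U$-statistic of order two with mean $O(\beta_n)$. Its kernel has bounded conditional means and second moment $O(h^{-d})$, so its variance is $O(n^{-1}+n^{-2}h^{-d})=O(n^{-1})$. This proves the claim on $\langle D_i\rangle$.

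By Chebyshev's inequality and Lebesgue's differentiation theorem, for $X_1\in\cX_0$,
\begin{equation}\label{Wlim}
kW_{11}\to\frac{L(0)}{f_X(X_1)},\qquad k\sum_{j\ne1}W_{1j}^2\to\frac{\|L\|_2^2}{f_X(X_1)}
\end{equation}
in probability, and $f_X\ge1/C$ almost everywhere on $\cX_0$. The quantities in (\ref{Wlim}) are bounded. By exchangeability, their averages over $\cI$ converge to the means of the limits, and $\E[1/f_X(X)|X\in\cX_0]=|\cX_0|/p_0$. This gives the limit of $k\langle W_{ii}\rangle$.

Given the design, $k\omega_i\zeta_i^2$ has mean $\sigma^2k\sum_{j\ne i}W_{ij}^2$ and bounded variance. Two such variables are independent if their design points are more than $2h$ apart. The conditional variance of $k\langle\zeta_i^2\rangle$ is therefore $O(k/n)=o(1)$. By (\ref{Mi}), $k\langle D_i^2\rangle$ has the same limit as $k\langle\zeta_i^2\rangle$.

(iii) By Lyapunov's theorem, (\ref{Mi}) and (\ref{Wlim}), for $X_1\in\cX_0$ the law of $\sqrt kD_1$ given the design converges weakly, in probability, to ${\rm N}(0,\sigma^2\|L\|_2^2/f_X(X_1))$. Since $D_i$ does not involve $\varepsilon_i$, the conditional mean of $\langle\Gamma(D_i/b)\rangle$ tends to $\rho(\lambda)$. Its conditional variance is $O(k/n)$, as above. If $\lambda>0$, uniform continuity and evenness of $\Gamma$ allow us to replace $D_i$ by $\delta_i$. If $\lambda=0$, the proportion of indices with $|\delta_i|\le2b$ tends to zero, because the normal limit has no atom at the origin.\hfill$\Box$

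\begin{lem}\label{L2}
Assume {\rm(A1)--(A5)}.
\begin{itemize}
\item[\rm(i)] Let $\cA\subset S_0$ be $\cG$-measurable and put $\nu=|\cA|+k$. Let $\theta,\theta'\in\Theta_n$ and $s,s'\in\mathbb R$, with $\|\theta-\theta'\|+|s-s'|\le\eta\le1$. For every integer $r\ge1$,
$$
\E_\cG|T_\cA(\theta,s)-T_\cA(\theta',s')|^{2r}\le C_r\{\nu\eta+(\nu\eta)^r\}.
$$
The same holds for $\theta=\theta'=*$ and $|s-s'|\le\eta$.
\item[\rm(ii)] If $\eta\ge1/n$ and the ball of radius $\eta$ around $\theta'$ lies in $\Theta_n$, then for every $s$,
$$
\E_\cG\sup_{\|\theta-\theta'\|\le\eta}|T_{S_0}(\theta,s)-T_{S_0}(\theta',s)|\le C\sqrt{n\eta}.
$$
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
Fix an integer $l$, distinct indices $i_1,\ldots,i_l\in S_0$, parameters $\vartheta_1,\ldots,\vartheta_l$, and all errors with other indices. By (\ref{P1}), the map from $(\varepsilon_{i_1},\ldots,\varepsilon_{i_l})\in J^l$ to $(R_{i_1}(\vartheta_1),\ldots,R_{i_l}(\vartheta_l))$ has a Jacobian matrix uniformly close to the identity. Since $J^l$ is convex, the map is injective. Hence
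\begin{equation}\label{dens}
(R_{i_1}(\vartheta_1),\ldots,R_{i_l}(\vartheta_l))\ \text{has, given $\cG$, a density bounded by }C_l .
\end{equation}

(i) We use the exchangeable pair argument of Chatterjee (2007). All indices range over $\cA$. Put
$$
\phi_i=\one\{R_i(\theta)\le s\}-\one\{R_i(\theta')\le s'\},\qquad F=\sum_i(1-\E_i)\phi_i .
$$
A superscript $(i)$ means that $\varepsilon_i$ has been replaced by a conditionally independent copy. Exchanging $\varepsilon_i$ with its copy gives
\begin{align}
\E_\cG F^{2r}&=\frac12\sum_i\E_\cG\big[(\phi_i-\phi_i^{(i)})\{F^{2r-1}-(F^{(i)})^{2r-1}\}\big]\nonumber\\
&\le(2r-1)\sum_i\E_\cG\big[|\phi_i-\phi_i^{(i)}|\,|F-F^{(i)}|\,F^{2r-2}\big].\label{stein}
\end{align}
For $j\ne i$, the replacement moves $R_j$ by at most $C/k$, and only if $j\sim i$. In that case
$$
|\phi_j-\phi_j^{(i)}|\le\xi_j:=\one\{|R_j(\theta)-s|\le C/k\}+\one\{|R_j(\theta')-s'|\le C/k\},
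$$
and $\E_j\xi_j\le C/k$. Consequently $|F-F^{(i)}|\le C+\sum_{j\sim i}\xi_j$, a bound that does not involve the copy. By (\ref{P2}) and (\ref{dens}), the integral of $|\phi_i-\phi_i^{(i)}|$ over the copy is at most $C\alpha_i$, where
$$
\alpha_i=\one\{|R_i(\theta)-s|\le C\eta\}+\eta .
$$
Inserting these bounds in (\ref{stein}) and applying H\"older's inequality, we obtain
$$
\E_\cG F^{2r}\le C_r\,\E_\cG V^r,\qquad V=\sum_i\alpha_i\Big(1+\sum_{j\sim i}\xi_j\Big).
$$

Expand $V^r$ as a sum over $r$ pairs $(i_1,j_1),\ldots,(i_r,j_r)$, where either $j_u\sim i_u$, or $j_u=i_u$ stands for the term $1$. Regard the pairs as the edges of a graph on the indices that occur. Suppose that this graph has $l$ vertices and $c$ connected components, and that $i_1,\ldots,i_r$ take $v$ distinct values. Then $1\le c\le v\le r$.

Keep one factor $\alpha_i$ at each of these $v$ vertices and one factor $\xi_j$ at each other vertex, and bound the remaining factors by $2$. By (\ref{dens}), the term has expectation at most $C\eta^vk^{-(l-v)}$. There are at most $C\nu^ck^{l-c}$ terms with a given pattern of coincidences: choose one vertex in each component, and then follow a spanning tree. Their total contribution is at most
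$$
C\nu^ck^{v-c}\eta^v\le C(\nu\eta)^v .
$$
The number of patterns depends only on $r$, so (i) follows.

(ii) Fix $r>p$, and choose $l_*\ge0$ with $1/n\le2^{-l_*}\eta<2/n$. For $0\le l\le l_*$, take a net of the ball with mesh $2^{-l}\eta$ and at most $C2^{lp}$ points, the first net being $\{\theta'\}$. Link each point to a nearest point of the preceding net. By (i), the largest increment of $T_{S_0}(\cdot,s)$ along the links at level $l$ has conditional $L^{2r}$ norm at most $C2^{lp/(2r)}(n\eta2^{-l})^{1/2}$. These bounds sum to $O(\sqrt{n\eta})$.

If $\theta$ is within $2/n$ of a point $\vartheta$ of the last net, then
$$
|T_{S_0}(\theta,s)-T_{S_0}(\vartheta,s)|\le C+\sum_{i\in S_0}\one\{|R_i(\vartheta)-s|\le C/n\}.
$$
By (\ref{dens}), the right-hand side has bounded moments of every order. Its maximum over $\vartheta$ thus has $L^{2r}$ norm at most $C(n\eta)^{p/(2r)}\le C\sqrt{n\eta}$.\hfill$\Box$

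\begin{lem}\label{L3}
Assume {\rm(A1)--(A5)}. Let $\theta,\theta'\in\Theta_n\cup\{*\}$ be nonrandom sequences. For $i\in S_0$, let $\delta_i$ be the value of $R_i(\theta')-R_i(\theta)$ when $\varepsilon_i$ is set equal to the solution of $R_i(\theta)=t$. Then
\begin{equation}\label{cov}
\E_\cG[Z(\theta)Z(\theta')]=\tau^2\,\E_\cG\langle\Gamma(\delta_i/b)\rangle+o_\Pb(1).
\end{equation}
Moreover, the conditional law of any fixed linear combination of $Z(\theta)$ and $Z(\theta')$ is within L\'evy distance $o(1)$ of the centered normal law with the same variance.
\end{lem}

\noindent{\bf Proof.}
Put $K_i=K((R_i(\theta)-t)/b)$ and $\bar K_i=K((R_i(\theta')-t)/b)$, and let
$$
c_{ij}=\E_\cG[(K_i-\E_iK_i)(\bar K_j-\E_j\bar K_j)] .
$$
If $j\ne i$ and $j\not\sim i$, the second factor does not depend on $\varepsilon_i$, so $c_{ij}=0$.

Let $j\sim i$, and fix all errors except $(y,z)=(\varepsilon_i,\varepsilon_j)$. We can write
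$$
R_i(\theta)=\varphi_1(y)+\psi_1(z),\qquad R_j(\theta')=\varphi_2(z)+\psi_2(y),
$$
with $\psi_1(t)=\psi_2(t)=0$. By (\ref{P1}), $\psi_1$ and $\psi_2$ are $O(1/k)$ in $C^1(J)$. For $s,s'$ within $b$ of $t$, the map
$$
(y,z)\mapsto\big(\varphi_1^{-1}(s-\psi_1(z)),\ \varphi_2^{-1}(s'-\psi_2(y))\big)
$$
is a contraction of $J^2$. Its fixed point is the unique solution of $(R_i(\theta),R_j(\theta'))=(s,s')$, and it equals $(\varphi_1^{-1}(s),\varphi_2^{-1}(s'))+O(1/k)$. The functions $f$, $\varphi_1'$ and $\varphi_2'$ are Lipschitz on $J$. The joint density of the two residuals at $(s,s')$ is therefore $g_1(s)g_2(s')+O(1/k)$, where $g_1$ and $g_2$ are the densities of $\varphi_1(y)$ and $\varphi_2(z)$.

Put $\mu_u=\int K((s-t)/b)g_u(s)\,ds=O(b)$ for $u=1,2$. The density expansion and its one-dimensional analogue give
$$
\E_i\E_j[K_i\bar K_j]=\mu_1\mu_2+O(b^2/k),\qquad \E_iK_i=\mu_1+O(b/k),\qquad\E_j\bar K_j=\mu_2+O(b/k).
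$$
Since $\E_i|K_i|$ and $\E_j|\bar K_j|$ are $O(b)$, it follows that $c_{ij}=O(b^2/k)$. There are $O(nk)$ such pairs, so they contribute $O(b)$ to (\ref{cov}).

For $j=i$ we have $c_{ii}=\E_\cG[K_i\bar K_i]+O(b^2)$. When $\varepsilon_i$ is such that $R_i(\theta)=t+bv$ with $|v|\le1$, (\ref{P1}) gives $R_i(\theta')=t+\delta_i+bv+o(b)$. As $K$ has bounded variation, uniformly in $i$,
$$
\E_i[K_i\bar K_i]=\frac b{\pi_0}\big\{q_{i,\theta}(t)\|K\|_2^2\,\Gamma(\delta_i/b)+o(1)\big\}.
$$
Here $q_{i,\theta}(t)=f(t)+O(|D_i|)+o(1)$, and $\max_i|D_i|$ is bounded on $\Omega_n$ and tends to zero in probability. This proves (\ref{cov}).

For the normal approximation, split $S_0$ according to the slab $\{x:2hl\le x_1<2h(l+1)\}$, $l\in\mathbb Z$, that contains $X_i$. There are $O(1/h)$ nonempty slabs, each with $O(nh)$ design points, and $k\le nh$. Let $\Xi_l$ be the contribution of slab $l$ to the linear combination. Given $\cG$, the $\Xi_l$ are centered and $1$-dependent. By (\ref{parts}), Minkowski's inequality and Lemma \ref{L2}(i) with $\eta=b$ and $r=1,2$,
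$$
\sum_l\E_\cG\Xi_l^2\le C,\qquad
\sum_l\E_\cG\Xi_l^4\le\frac Ch\,\frac{nhb+(nhb)^2}{(nb)^2}=C\Big(\frac1{nb}+h\Big)\to0 .
$$
By Orey (1958), the row sums of a centered $1$-dependent array are asymptotically normal if their variances converge to a positive limit, the sums of the individual variances are bounded, and Lindeberg's condition holds. If the variances of the row sums tend to zero, the assertion is trivial. The bounds above are uniform on $\Omega_n$, so a subsequence argument completes the proof.\hfill$\Box$

\end{document}
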